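# Static nonlinearities reach the parametric resonance threshold in IMC loops with a fractional filter of order below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fractional order (FO) internal model controller (IMC) with filter $1/(\lambda s^\beta+1)$ can be tuned to a prescribed gain margin $A_m$. This paper asks how much of that margin remains when the actuator is nonlinear, for an exactly modelled first order plus time delay process. For $\beta=1$, no continuous static nonlinearity strictly inside the sector $(0,A_m)$ sustains a periodic oscillation. For every $0<\beta<1$ and every $\lambda>0$, some such nonlinearity does. More precisely, for $0<\beta<1$ an open sector of positive gains containing the nominal gain admits a static nonlinearity with a periodic oscillation if and only if it admits a periodic time-varying gain with an exponentially growing Floquet solution. The nonlinear margin therefore jumps at $\beta=1$. For $0<\beta<1$, smooth static nonlinearities also have the same worst-case peak response to load disturbances as arbitrary time-varying gains. Both the delay and the fractional filter are treated exactly.

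## 1 Introduction

In the IMC structure of Garcia and Morari [1], the controller is the inverse of the minimum phase part of the model, followed by a filter. For the process $G(s)=ke^{-\theta s}/(\tau s+1)$ with $\theta>0$, Arya and Chakrabarty [2] use
$$Q(s)=\frac{\tau s+1}{k(\lambda s^\beta+1)}$$
and compute $(\lambda,\beta)$ from a desired gain margin $A_m$ and phase margin $\phi_m$. Large phase margins call for small orders. In particular, their analysis gives $\beta<1$ whenever $\phi_m>\pi/2$.

A gain margin refers to constant gains, whereas the gain of an actuator usually depends on the signal. Whether stability for all constant gains in a sector implies stability for all static nonlinearities in it is Aizerman's question [3]. The answer is negative in general [4]. For several low order delay systems it is positive by Popov's criterion [5], as discussed by Răsvan [6] and Altshuller [7]. Slope-restricted nonlinearities with delayed rational plants are treated in [8]. For fractional delay equations, stability by linearization is proved in [9], and [10] shows that lowering the order can destabilize an equilibrium.

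We know of no earlier work that identifies the nonlinear margin of the FO-IMC loop. The obstacle is that for $\beta<1$ the Popov term is unbounded and changes sign at high frequency, so it cannot be used. We show that this reflects a property of the loop itself.

Let $A_s$ be the threshold at which static nonlinearities begin to sustain periodic oscillations. Let $A_r$ be the threshold of parametric resonance under periodic gains. For every $\lambda>0$ we prove
$$A_r=A_s<A_m\quad(0<\beta<1),\qquad\qquad A_r<A_s=A_m\quad(\beta=1).$$
The main result is the equality $A_r=A_s$. The case $\beta=1$ is an application of Popov's method and is included for comparison.

The closest constructions known to us are in discrete time. Seiler and Carrasco [11] interpolate a nonlinearity through the finitely many values of a periodic signal, and Kharitenko and Scherer [12] construct destabilizing vector-valued nonlinearities. A scalar periodic signal in continuous time visits each intermediate level at least twice, so direct interpolation fails. We overcome this by an iteration whose pattern of successively smaller defects is borrowed from convex integration [13].

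Section 2 defines the margins and contains the proofs and the disturbance analysis. Section 3 gives two examples, and Section 4 discusses the scope of the results.

## 2 Internal Model Controller with a Nonlinear Actuator

Let the set point be zero, let $u$ be the controller output, and let the process receive $\varphi(u)+d$, where $d$ is a load disturbance. Measure time in units of $\theta$ and put $\mu=\lambda/\theta^\beta$. Then $QG$ becomes $T(s)=e^{-s}/(1+\mu s^\beta)$, and the loop equation is
$$u=\mathcal T\big(u-\varphi(u)-d\big),\qquad (\mathcal Tw)(t)=\int_0^\infty K(r)\,w(t-1-r)\,dr. \tag{1}$$
Here $K$ is the impulse response of $1/(1+\mu s^\beta)$. Throughout, $0<\beta\le1$, so $K$ is positive and has integral one [14].

Because of the delay, a bounded past determines the future uniquely for every continuous $\varphi$. Periodic solutions are solutions on the whole real line. We take $d=0$ until Section 2.7, and $\|\cdot\|$ denotes the supremum norm of a function.

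### 2.1 $A_m$, $A_s$ and $A_r$ margins:

Write $F=1/T$ and $F(j\omega)=R(\omega)e^{j\Phi(\omega)}$, with $R(0)=1$ and $\Phi(0)=0$. Both $R'$ and $\Phi'$ are positive for $\omega>0$. The open loop transfer function is $1/(F-1)$, so
$$\Phi(\omega_p)=\pi,\qquad A_m=1+R(\omega_p).$$
Every constant gain $0<\kappa<A_m$ is stable. Indeed, $F(s)=1-\kappa$ has no root with $\operatorname{Re}s\ge0$ for $\kappa=1$. As $\kappa$ varies in this range, no root can cross the imaginary axis or arrive from infinity.

Let $J$ be a bounded open interval with $0\in J\subset(-\infty,1)$. A function *lies in* $J$ if its values stay in a compact subset of $J$. The actuator sector $(0,A)$, $A>1$, corresponds to $J=(1-A,1)$.

A *static nonlinearity in $J$* is a continuous $\varphi$ such that $1-\varphi(x)/x$, $x\ne0$, lies in $J$. A measurable time-varying actuator gain $1-g(t)$ gives instead
$$u=\mathcal T(gu). \tag{2}$$
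A $P$-periodic $g$ is *resonant* if (2) has a solution $e^{st}V(t)$ with $\operatorname{Re}s>0$ and $0\neq V\in L^2(\mathbb T)$, where $\mathbb T=\mathbb R/P\mathbb Z$. Consider three statements.

- **(S)** Some static nonlinearity in $J$ gives (1) a nonzero continuous periodic solution.
- **(P)** Some periodic $g$ lying in $J$ gives (2) a nonzero continuous real solution of the same period.
- **(R)** Some periodic $g$ lying in $J$ is resonant.

Let $A_s$ and $A_r$ be the infima of the $A>1$ for which (S) and (R), respectively, hold with $J=(1-A,1)$. Clearly (S) implies (P): take $g=1-\varphi(u)/u$, with $g=0$ where $u=0$.

### 2.2 Construction Philosophy:

Let $\beta<1$. On smooth functions that are periodic or vanish for negative time, the inverse of $\mathcal T$ is
$$Mv(t)=v(t+1)+\mu D^\beta v(t+1),\qquad D^\beta v(t)=c_\beta\int_0^\infty\frac{v(t)-v(t-r)}{r^{1+\beta}}\,dr,$$
where $c_\beta=\beta/\Gamma(1-\beta)$. Splitting the integral at $r=\eta\le1$ gives
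$$\|Mv\|\le C\big(\eta^{-\beta}\|v\|+\eta^{1-\beta}\|v'\|\big). \tag{3}$$

Replace a solution of (2) by a staircase whose steps have size $\epsilon$ and whose ramps last a time $\eta$. By (3), this changes $Mu$ by $O(\epsilon\eta^{-\beta})$. Since $\beta<1$, we can take $\epsilon^{1/\beta}\ll\eta\ll\epsilon$. The change is then small, and the signal is on a step nearly all the time. If the steps have distinct heights, a static function can recognize each step and apply the gain intended for it.

The gain is wrong on the ramps. These errors will be moved forward, one delay at a time, until they arrive near a zero of $u$, where every admissible gain gives a small output. Repeating the procedure removes the remaining defect.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$.

### 2.3 Finding a regular cycle:

Let $T_s$ be the Fourier multiplier $T(s+2\pi jn/P)$ on $L^2(\mathbb T)$. For $\operatorname{Re}s\ge0$ it is compact, has norm at most $e^{-\operatorname{Re}s}$, and is norm continuous in $(s,\beta,\mu)$. It is holomorphic for $\operatorname{Re}s>0$. The function $e^{st}V$ solves (2) exactly when $V=T_s(gV)$.

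**Lemma 2.3.1 (Persistence of resonance).** *Let $g$ be resonant for $(\beta,\mu)$. Let $g_n$ have the same period and tend to $g$ boundedly almost everywhere, and let $(\beta_n,\mu_n)\to(\beta,\mu)$. Then $g_n$ is resonant for $(\beta_n,\mu_n)$ when $n$ is large.*

*Proof.* Let $I-T_sg$ be singular at $s_0$, with $\operatorname{Re}s_0>0$. By the analytic Fredholm theorem it is invertible on a small circle about $s_0$. Since $T_s$ is compact, the perturbed operators converge to it in norm, uniformly on the enclosed disc. If infinitely many of them were invertible on the whole disc, the maximum principle would bound their inverses at $s_0$. Then $I-T_{s_0}g$ would be invertible, a contradiction. ∎

Since $K$ is integrable, $\|\mathcal T\mathbf 1_S\|$ is small whenever $S$ has small measure in every interval of a fixed length. This fact is used twice below.

**Lemma 2.3.2 (From oscillation to resonance).** *For $0<\beta\le1$, (P) implies (R).*

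*Proof.* Put $w=gu\mathbf 1_{\{|u|>\sigma\}}$. The measure of $\{0<|u|\le\sigma\}$ in one period tends to zero with $\sigma$. Hence $\|\mathcal Tw-u\|=o(\sigma)$.

For fixed $\sigma$, the periodic function $V=e^{-st}\mathcal T(e^{s\,\cdot}w)$ tends uniformly to $\mathcal Tw$ as $s\downarrow0$. So $\sigma$ and $s>0$ can be chosen to make $u/V$ as close to $1$ as desired on $\{|u|>\sigma\}$. The gain equal to $gu/V$ on this set and to $0$ elsewhere then lies in $J$, and it has the solution $e^{st}V$. ∎

From here to the end of Section 2.4, $\beta<1$. A *regular cycle* is a real $u\in C^\infty(\mathbb T)$ with the following properties.

- **(C1)** Its zeros $t_1,\dots,t_m$ are simple, and $Mu=gu$ for a smooth $g$ lying in $J$.
- **(C2)** $P$ is irrational, and $t_i-t_l\notin\mathbb Z+P\mathbb Z$ for $i\ne l$.
- **(C3)** The values $u(t_i+1)$ are distinct, and $u'(t_i+1)\ne0$.

Zeros do exist, because $\int_{\mathbb T}u=\int_{\mathbb T}gu$ and $g<1$.

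The next lemma keeps $Mu=0$ at the zeros by acting far from them. It is an elementary instance of the nonlocal flexibility studied in [15].

**Lemma 2.3.3 (Correction at the zeros).** *Let $u$ satisfy (C1), and let $W$ be an open arc whose closure contains no $t_i$ or $t_i+1$.*

*(a) There are $\zeta_l\in C_c^\infty(W)$ with $M\zeta_l(t_i)=\delta_{il}$.*

*(b) Put $\hat v=v-\sum_lMv(t_l)\zeta_l$. Let $v$ run through smooth functions that vanish on a fixed neighbourhood of all $t_i$ and $t_i+1$, with $\|v\|\to0$. Then $\hat v-v\to0$ in $C^\infty$, and $u+\hat v$ eventually has the same zeros as $u$. The quotient $M(u+\hat v)/(u+\hat v)$ is then smooth and tends to $g$ uniformly on a fixed neighbourhood of the zeros.*

*Proof.* If $v$ vanishes near $t+1$, then
$$Mv(t)=-\mu c_\beta\int_{-\infty}^{t+1}v(r)(t+1-r)^{-1-\beta}\,dr. \tag{4}$$
Lift $W$ to an interval, and let $a_i$ be the first lift of $t_i+1$ to its right. On $C_c^\infty(W)$, the functional $\zeta\mapsto M\zeta(t_i)$ has density
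$$-\mu c_\beta\sum_{n\ge0}(a_i+nP-r)^{-1-\beta}.$$
This density is analytic for $r<a_i$ and unbounded as $r\uparrow a_i$. The $a_i$ are distinct, so analytic continuation shows that the densities are linearly independent on $W$. This proves (a).

In (b), formula (4) gives $Mv\to0$ in $C^1$ near each $t_i$. Hence $\hat v-v\to0$ in $C^\infty$. Near $t_i$ we have $\hat v=0$ and $M\hat v\to0$ in $C^1$, and also $M\hat v(t_i)=0$. The zeros of $u$ are simple and $\|\hat v\|\to0$, so the remaining claims follow. ∎

**Theorem 2.3.1 (Existence of a regular cycle).** *If $0<\beta<1$ and (R) holds, there is a regular cycle.*

*Proof.* **Step-1: A neutral solution.** By Lemma 2.3.1, we may replace the resonant $g$ by a Fejér mean. This is a trigonometric polynomial lying in $J$, of degree at most $D$ for some $D\ge1$.

Take the least $\vartheta\in(0,1]$ for which $I-\vartheta T_sg$ is singular at some $s$ with $\operatorname{Re}s\ge0$. It exists because such $s$ have bounded real part and can be reduced modulo $2\pi j/P$. By Lemma 2.3.1 and minimality, $s=j\omega$ is purely imaginary.

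Rename $\vartheta g$ as $g$, and let $V=T_{j\omega}(gV)\ne0$. Since $T$ vanishes at infinity, the Fourier coefficients of $V$ satisfy
$$\sup_{|n|\ge l+D}|V_n|\le\tfrac12\sup_{|n|\ge l}|V_n|$$
for large $l$. Thus $V$ is real analytic.

**Step-2: Closing the orbit.** Given $\varepsilon>0$, we find $\sigma>0$ and a smooth real $y$, periodic with period a multiple of $P$, such that
$$\|y\|>2\sigma,\qquad\|y-\mathcal T(gy)\|\le\varepsilon\sigma,\qquad\|\mathcal T\mathbf 1_{\{|y|\le2\sigma\}}\|\le\varepsilon. \tag{5}$$
If $\omega P/2\pi$ is rational, take a nonzero real or imaginary part of $e^{j\omega t}V$, and take $\sigma$ small.

Otherwise $e^{j\omega P}$ is not real, so none of the analytic functions $y_\alpha=\operatorname{Re}(e^{j(\alpha+\omega t)}V)$ vanishes identically. By compactness in $\alpha$, the measure of $\{t\in[0,P]:|y_\alpha|\le3\sigma\}$ tends to zero with $\sigma$, uniformly in $\alpha$. Fix a small $\sigma$ and take $y=\operatorname{Re}(e^{j\omega_1t}V)$, where $\omega_1P/2\pi$ is rational and $\omega_1$ is close to $\omega$. On each $[nP,(n+1)P]$, the function $y$ is within $\sigma$ of a translate of some $y_\alpha$. Also $\|y-\mathcal T(gy)\|\to0$ as $\omega_1\to\omega$, by dominated convergence. This gives (5).

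Now put $w=gy\,(1-\chi(y/2\sigma))$ and $u=\mathcal Tw$. By (5),
$$\|u-y\|\le(1+2\|g\|)\varepsilon\sigma.$$
For small $\varepsilon$ it follows that $w\not\equiv0$, and that $u\neq0$ and $w/u\in J$ on $\operatorname{supp}w$.

**Step-3: General position.** The function $\mathcal T(w^2)$ is smooth and positive. By Sard's theorem, $u/\mathcal T(w^2)$ has arbitrarily small regular values $c$. For such $c$, the function $\mathcal T(w-cw^2)$ has simple zeros and satisfies (C1).

Rescale time slightly to make its period irrational. By $C^\infty$-small changes, move the zeros to obtain (C2), and then adjust the function near the points $t_i+1$ to obtain (C3). After rescaling, the image under $M$ changes little in $C^1$, and the matrix $(M\zeta_l(t_i))$ of Lemma 2.3.3 stays close to the identity. Subtracting a small combination of the $\zeta_l$ therefore makes that image vanish at the zeros again. This restores (C1) and does not affect (C2) or (C3). ∎

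### 2.4 Finding the static nonlinearity:

For $0<\ell\le1$ define
$$K_\ell(r)=\frac{\chi(r/\ell)\,r^{\beta-1}}{\mu\Gamma(\beta)}\quad(r>0),\qquad(\mathcal T_\ell e)(t)=\int_0^\ell K_\ell(r)\,e(t-1-r)\,dr.$$

**Lemma 2.4.1 (A short-range inverse).** *For smooth $e$, periodic or compactly supported,*
$$\|\mathcal T_\ell e\|\le C\ell^\beta\|e\|,\qquad\|M\mathcal T_\ell e-e\|\le C\ell^\beta\|e\|+\frac C\ell\sup_t\int_t^{t+\ell}|e|,$$
*where $C$ depends only on $\beta$, $\mu$ and $\chi$.*

*Proof.* The first bound is immediate. The operator $D^\beta$ is convolution with the distributional derivative of $t_+^{-\beta}/\Gamma(1-\beta)$. The convolution of the latter function with $\mu K_\ell$ is $\Omega(t/\ell)$ for $t>0$, where
$$\Omega(t)=\frac{\sin\pi\beta}{\pi}\int_0^t\chi(r)\,r^{\beta-1}(t-r)^{-\beta}\,dr.$$
The function $\Omega$ is smooth on $(0,\infty)$, equals $1$ on $(0,\frac12]$, and satisfies $|\Omega'(t)|\le C(1+t)^{-1-\beta}$. Hence
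$$M\mathcal T_\ell e-e=K_\ell*e+\ell^{-1}\Omega'(\cdot/\ell)*e$$
for compactly supported $e$. A partition of unity extends this to periodic $e$. Splitting the last convolution into intervals of length $\ell$ gives the second bound. ∎

Given $N\ge1$, fix exponents $1/\beta>\gamma_0>\dots>\gamma_N>1$ and put $\eta_n=\epsilon^{\gamma_n}$. As $\epsilon\to0$,
$$\epsilon^{1/\beta}\ll\eta_0\ll\dots\ll\eta_N\ll\epsilon.$$
Below, $o(1)$ refers to this limit and is uniform in $t$.

**Lemma 2.4.2 (Moving an error forward).** *Let $\Lambda$ be a finite $\epsilon$-separated subset of $\mathbb T$ or $\mathbb R$. Let $u_0(t)$ and $E(t,x)$ be smooth, with $E$ bounded independently of $\epsilon$. Suppose that $e_0=E(t,u_0)$ is supported in $\Lambda+[-2\eta_0,2\eta_0]$. For $1\le n\le N$ put*
$$u_n=u_{n-1}+\mathcal T_{\eta_n}e_{n-1},\qquad e_n=E(t,u_n)-E(t,u_{n-1}).$$
*Then, for small $\epsilon$,*
$$\operatorname{supp}e_n\subset\operatorname{supp}(u_n-u_{n-1})\subset\operatorname{supp}e_{n-1}+[1,1+\eta_n]\subset\Lambda+n+[-2\eta_n,2\eta_n]. \tag{6}$$
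*Moreover, $u_N-u_0=o(1)$ and $M(u_N-u_0)=E(t,u_N)-e_N+o(1)$.*

*Proof.* The inclusions follow by induction, and $\|e_n\|\le2\sup|E|$. An interval of length $\eta_n$ meets $\operatorname{supp}e_{n-1}$ in measure at most $4\eta_{n-1}$. Lemma 2.4.1 therefore gives $u_n-u_{n-1}=o(1)$ and $M(u_n-u_{n-1})=e_{n-1}+o(1)$. Sum over $n$ and use $e_0+\dots+e_N=E(t,u_N)$. ∎

No bound on the derivatives of $E$ was used. This matters because the nonlinearity constructed next varies rapidly.

**Lemma 2.4.3 (Reduction of the defect).** *Let $u$ be a regular cycle, and let $h\in C^\infty(\mathbb R)$ lie in $J$, with $\|Mu-uh(u)\|<\Delta$. For every $\delta>0$ there are a regular cycle $\tilde u$ of the same period and a smooth $\tilde h$ lying in $J$ such that*
$$\|\tilde u-u\|<\delta,\qquad\|M\tilde u-\tilde u\tilde h(\tilde u)\|<\delta,\qquad\sup_x|x|\,|\tilde h(x)-h(x)|\le\Delta.$$

*Proof.* **Step-1: A place to leave the errors.** Choose $\sigma>0$ with $2\sigma|J|<\delta/2$, where $|J|$ is the length of $J$. Choose a smooth $\psi:\mathbb T\to[0,1]$ that vanishes near the zeros of $u$ and equals $1$ where $|u|\ge\sigma$. Let $Z$ be a nondegenerate closed arc in the interior of $\{\psi=0\}$. Since $P$ is irrational, there is $N\ge1$ such that
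$$\{t,\,t-1,\dots,t-N\}\cap Z\ne\emptyset\qquad\text{for all }t\in\mathbb T. \tag{7}$$
By (C2), the points $t_i+n$, $-N\le n\le1$, are distinct. Choose an open arc $W\subset Z$ whose closure avoids them, and use it in Lemma 2.3.3.

**Step-2: Flattening before the zeros.** For each point $t_*=t_i-n$ with $1\le n\le N$, form
$$(u(t_*)-u(t))\,\chi((t-t_*)/\ell),$$
and let $v$ be the sum of these functions. Then $\|v\|=O(\ell)$ and $\|v'\|=O(1)$, so (3) gives $\|Mv\|\to0$ as $\ell\to0$. By Lemma 2.3.3, $u+\hat v$ is a regular cycle for small $\ell$. It is constant near each $t_*$.

Rename it $u$, and let $g=Mu/u$. We take $\ell$ so small that $u$ has moved by less than $\min(\sigma,\delta/2)$ and that $\|Mu-uh(u)\|<\Delta$ still holds. In particular, $|u|\le2\sigma$ where $\psi<1$.

**Step-3: The staircase.** Let $J_0\subset J$ be a compact interval containing the values of $g$ and $h$. Choose $\delta_1>0$ with $\delta_1<\operatorname{dist}(J_0,\partial J)$ and $\delta_1\|u\|<\delta/2$. Fix $\rho>0$ so small that the closed arcs $H_{i,n}$ of radius $\rho$ about $t_i+n$, $-N\le n\le1$, have these properties:

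- they are disjoint, and $g$ varies by at most $\delta_1$ on each;
- $u$ is constant on $H_{i,n}$ for $n<0$;
- $\psi=0$ on $H_{i,0}$;
- $u$ is injective and $u'\ne0$ on $Y=\bigcup_iH_{i,1}$, as (C3) allows.

Everything chosen so far stays fixed while $\epsilon\to0$.

Divide $\mathbb T$ into cells. Each $H_{i,n}$ with $n\le0$ is one cell. The arcs $H_{i,1}$ and the gaps between the arcs are cut into cells of length between $\epsilon$ and $2\epsilon$. Let $\Lambda$ be the set of endpoints and $B$ its open $\eta_0$-neighbourhood. Call a cell *flat* unless it is some $H_{i,0}$ or is contained in $Y$.

The set $X=u(Y\setminus B)$ is a finite union of disjoint closed intervals of length $O(\epsilon)$. So the flat cells $I$, with midpoints $m_I$, can be given distinct levels
$$c_I=u(m_I)+O(\epsilon),\qquad c_I\notin X.$$
Outside $B$, put $u_0=c_I$ on each flat cell $I$ and $u_0=u$ on the other cells. Across each component of $B$, join the two adjacent formulas by a smooth convex combination whose weight has slope $O(1/\eta_0)$. Then $\|u_0-u\|=O(\epsilon)$ and $\|(u_0-u)'\|=O(\epsilon/\eta_0)$. By (3),
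$$\|M(u_0-u)\|=O(\epsilon\eta_0^{-\beta})=o(1). \tag{8}$$

**Step-4: The new nonlinearity.** Prescribe
$$\tilde h(c_I)=g(m_I),\qquad\tilde h=g\circ(u|_Y)^{-1}\ \text{ on }X.$$
These prescriptions concern disjoint compact sets and extend smoothly to neighbourhoods of them, with values in $J_0$. For small $\epsilon$ they satisfy $|x||\tilde h(x)-h(x)|<\Delta$ on sufficiently small neighbourhoods, because $\|u(g-h(u))\|<\Delta$. Blend them with $h$ by cutoff functions. The resulting $\tilde h$ is smooth, takes values in $J_0$, and satisfies the last inequality of the lemma.

**Step-5: Removing the errors on the ramps.** Put
$$\chi_\Lambda(t)=\sum_{a\in\Lambda}\chi\Big(\frac{t-a}{2\eta_0}\Big),\qquad\xi=(1-\chi_\Lambda)\big(g-\tilde h(u_0)\big),$$
$$E(t,x)=u(t)\psi(t)\big[\tilde h(x)-g(t)+\xi(t)\big]. \tag{9}$$
By Steps 3 and 4, $|\xi|\le\delta_1$ wherever $\psi\ne0$. Also $E(t,u_0)=u\psi\chi_\Lambda(\tilde h(u_0)-g)$, so Lemma 2.4.2 applies.

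We claim that $e_N=0$ for small $\epsilon$. Suppose $t\in\operatorname{supp}e_N$. By (6), for each $0\le n\le N$ the point $t-n$ is within $2\eta_N$ of $\operatorname{supp}e_{N-n}$, which is contained in $\operatorname{supp}\psi$. This contradicts (7).

Next, $u_N=u$ within distance $\rho/2$ of every $t_i$ and $t_i+1$. This holds for $u_0$ by construction. Near $t_i$ the increments $u_n-u_{n-1}$ vanish by (6), since $\Lambda$ has distance at least $\rho$ from $t_i-n$. Near $t_i+1$ they vanish since every $e_n$ is zero on $H_{i,0}$.

Apply Lemma 2.3.3 to $v=u_N-u$, and set $\tilde u=u+\hat v$. Then $\tilde u=u+o(1)$, and $\tilde u=u_N$ wherever $\psi\ne0$. From (8) and Lemma 2.4.2,
$$M\tilde u=u\big[(1-\psi)g+\psi\tilde h(\tilde u)+\psi\xi\big]+o(1). \tag{10}$$
The bracket is within $\delta_1$ of $J_0$. Hence, for small $\epsilon$, $M\tilde u/\tilde u$ lies in $J$ outside any fixed neighbourhood of the zeros. Lemma 2.3.3 gives the same conclusion near the zeros. Properties (C2) and (C3) are unchanged, so $\tilde u$ is a regular cycle. Finally, (10) gives
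$$\|M\tilde u-\tilde u\tilde h(\tilde u)\|\le2\sigma|J|+\delta_1\|u\|+o(1)<\delta.\qquad∎$$

**Theorem 2.4.1 (Static nonlinearities and periodic gains).** *Let $0<\beta<1$ and $\mu>0$. For every bounded open interval $J$ with $0\in J\subset(-\infty,1)$, the statements (S), (P) and (R) are equivalent. In particular, $A_s=A_r$.*

*Proof.* By Section 2.1 and Lemma 2.3.2, it remains to derive (S) from (R). Choose an open interval $J_1\ni0$, with closure in $J$, in which the resonant gain lies. We apply the preceding results with $J_1$.

Theorem 2.3.1 gives a regular cycle $u^{(0)}$. Start from $h_0=0$ and apply Lemma 2.4.3 repeatedly. At stage $n\ge1$ take $\delta=4^{-n}\|u^{(0)}\|$, and use this number as $\Delta$ at the next stage.

The cycles $u^{(n)}$ converge uniformly to a periodic $u$ with $\|u-u^{(0)}\|\le\|u^{(0)}\|/3$, so $u\ne0$. The functions $xh_n(x)$ converge uniformly to a continuous $f$, and $f(x)/x$ belongs to the closure of $J_1$. The defects tend to zero, so $Mu^{(n)}\to f(u)$ uniformly. Passing to the limit in $u^{(n)}=\mathcal TMu^{(n)}$ gives $u=\mathcal Tf(u)$. Thus $\varphi(x)=x-f(x)$ satisfies (S). ∎

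### 2.5 Finding a resonance below $A_m$:

**Theorem 2.5.1 (Strict loss of margin).** *For $0<\beta\le1$ and $\mu>0$, $A_r<A_m$. Consequently $A_s<A_m$ for $0<\beta<1$.*

*Proof.* Put $\nu=R'(\omega_p)/(R(\omega_p)\Phi'(\omega_p))>0$. Choose a smooth nonzero $\pi$-periodic $q$ with $0\le q\le1$, supported in $(0,\arctan\nu)$ modulo $\pi$. In the variable $x=\omega t$, we solve (2) with
$$g=-b\,(1-\epsilon q(x)),\qquad u=\sin x+z(x),$$
where $z$ contains only odd harmonics of order at least three.

For $(\omega,b)$ near $(\omega_p,R(\omega_p))$ and $|n|\ge3$, we have $b|T(jn\omega)|\le b/R(3\omega)\le c<1$ for a constant $c$. The equations for the higher harmonics are therefore a contraction in $L^2$. Their solution $z$ is $O(\epsilon)$ and continuous in $(\omega,b)$.

The equation for the first harmonic is
$$F(j\omega)=-b\big(1-\epsilon\hat q+O(\epsilon^2)\big),\qquad\hat q=\frac2\pi\int_0^\pi q(x)\sin x\,(\sin x+j\cos x)\,dx.$$
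Taking logarithms,
$$\log\frac{R(\omega)}b+j\big(\Phi(\omega)-\pi\big)=-\epsilon\hat q+O(\epsilon^2).$$
The left side is a local diffeomorphism in $(\omega,b)$, and the right side is continuous and $O(\epsilon)$. Brouwer's theorem gives a solution for small $\epsilon>0$. It satisfies
$$\log\frac b{R(\omega_p)}=\frac{2\epsilon}\pi\int_0^\pi q(x)\sin x\,(\sin x-\nu\cos x)\,dx+O(\epsilon^2)<0.$$
The solution $u$ is smooth, because $g$ is smooth and $\mathcal T$ gains $\beta$ Sobolev derivatives. Since $-b\le g\le0$, statement (P) holds for every $A>1+b$. Lemma 2.3.2 gives $A_r\le1+b<A_m$, and Theorem 2.4.1 gives the second claim. ∎

### 2.6 Finding $A_s$ for the integer order filter:

Let $\beta=1$ and $b=A_m-1=\sqrt{1+\mu^2\omega_p^2}$. Since $\pi/2<\omega_p<\pi$, we have $b>\mu$. Hence
$$p=\frac{\mu^2(b+1)}{b^2+\mu}$$
satisfies $0<p<\mu$.

**Lemma 2.6.1 (Popov inequality).** *For $\beta=1$ and all real $\omega$,*
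$$\Pi(\omega):=|F(j\omega)|^2-b+(b-1)\operatorname{Re}F(j\omega)+p\,\omega\operatorname{Im}F(j\omega)\ge0.$$

*Proof.* At $\omega_p$ we have $R=b$, $R'=\mu^2\omega_p/b$ and $\Phi'=1+\mu/b^2$. These give $\Pi(\omega_p)=\Pi'(\omega_p)=0$.

By evenness and continuity, it suffices to consider $\omega>0$ with $\sin(\omega/2)\ne0$. Put $y=\omega\cot(\omega/2)$ and $z=\omega^2+y^2$. Substituting $F(j\omega)=e^{j\omega}(1+j\mu\omega)$ gives
$$\frac{\Pi(\omega)}{\sin^2(\omega/2)}=\mu(\mu-p)z+2p\mu y^2+2\big(p-(b-1)\mu\big)y-2(b-1). \tag{11}$$
On $0<\omega<2\pi$, $y$ decreases from $2$ to $-\infty$, so $z=z_0(y)$ there. With $x=\omega/2$,
$$z_0'(y)=-4\,\frac{(1-x\cot x)/x^2}{(x-\sin x\cos x)/x^3}.$$
The numerator equals $\sum_{n\ge1}2/(n^2\pi^2-x^2)$ and increases on $(0,\pi)$. The denominator equals $2\int_0^1(\sin(rx)/x)^2dr$ and decreases. Hence $z_0$ is decreasing and convex, and it lies above its tangent line $l$ at $y_p=y(\omega_p)$.

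The bound $z\ge l(y)$ also holds for $\omega>2\pi$. If $y<2$, then $z>z_0(y)$. If $y\ge2$, then $z>4=z_0(2-)\ge l(2)\ge l(y)$.

Replacing $z$ by $l(y)$ in (11) thus gives a lower bound. It is a quadratic in $y$ with leading coefficient $2p\mu$ and a double zero at $y_p$, so it is nonnegative. ∎

**Theorem 2.6.1 (The jump at $\beta=1$).** *For $\beta=1$ and every $\mu>0$, $A_s=A_m$. Moreover,*
$$\limsup_{\beta\uparrow1}A_s(\beta,\mu)\le A_r(1,\mu)<A_s(1,\mu).$$

*Proof.* The linear gain $A_m$ sustains $\sin\omega_pt$, so $A_s\le A_m$.

Suppose that a static nonlinearity in $(1-A_m,1)$ sustains a nonzero $P$-periodic $u$. Put $v=\varphi(u)$. Then $u$ is $C^1$, $\int_{\mathbb T}vu'=0$, and $v_n=(1-F(2\pi jn/P))u_n$ for the Fourier coefficients. Parseval's identity gives
$$0<\int_{\mathbb T}v\,(A_mu-v+pu')\,dt=-P\sum_n\Pi(2\pi n/P)\,|u_n|^2\le0,$$
a contradiction. Hence $A_s=A_m$.

By Lemma 2.3.1, $A_r$ is upper semicontinuous in $\beta$. Theorems 2.4.1 and 2.5.1 now give the displayed inequalities. ∎

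### 2.7 Disturbance amplification analysis

Let all signals vanish for $t<0$, and fix a horizon $t_f>0$. Let $\Gamma_s$ be the supremum of $\max_{[0,t_f]}|u|$ in (1), over all measurable $|d|\le1$ and all *smooth* static nonlinearities in $J$. Let $\Gamma_v$ be the same supremum for $u=\mathcal T(gu-d)$, over *all measurable* $g$ lying in $J$.

**Theorem 2.7.1 (Worst-case peak response).** *If $0<\beta<1$, then $\Gamma_s=\Gamma_v$ for every $J$ as in Section 2.1 and every $t_f$.*

*Proof.* Along a solution, a static nonlinearity acts as a time-varying gain. So $\Gamma_s\le\Gamma_v$.

Conversely, fix $g$ and $d$. Bounded almost everywhere convergence of $g$ and $d$ implies uniform convergence of $u$ on $[0,t_f]$, by induction over delay intervals. We may therefore assume that both are smooth and that $d$ is supported in $(0,\infty)$. Then $u$ is smooth, vanishes for $t\le1$, and satisfies $Mu=gu-d$.

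Take $N>t_f+1$. Cut $[1,t_f+2]$ into flat cells of length between $\epsilon$ and $2\epsilon$. Form a staircase $u_0$ with distinct levels as in Step-3 of Lemma 2.4.3, giving the first cell the level $0$ and using the formula $u_0=u$ outside the cells. Then $u_0=0$ for $t\le1$, and (8) holds. Choose a smooth $\tilde h$ lying in $J$ with $\tilde h(c_I)=g(m_I)$.

Define $E$ by (9), with a smooth cutoff $\psi$ equal to $1$ for $t\le t_f$ and $0$ for $t\ge t_f+1$. Now $u\psi\xi=O(\epsilon)$, and $e_N=0$ by (6). Lemma 2.4.2 gives $u_N=u+o(1)$, $u_N=0$ for $t\le1$, and
$$Mu_N=u_N\tilde h(u_N)-d+o(1)\qquad\text{on }[0,t_f].$$
Thus $u_N$ is the response of (1), with $\varphi(x)=x(1-\tilde h(x))$, to a disturbance bounded by some $c=1+o(1)$. Replace $\varphi$ by $\varphi(cx)/c$ and divide the signals by $c$. Letting $\epsilon\to0$ gives $\Gamma_s\ge\max_{[0,t_f]}|u|$. ∎

## 3 Examples

### 3.1 Example-I

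Consider the lag dominant process $0.43e^{-40s}/(148s+1)$ used in [2], with $A_m=3$. The table compares two designs, with $\lambda$ and $\phi_m$ rounded.

| $\beta$ | $\lambda$ | $A_m$ | $\phi_m$ | Nonlinear margin |
|---|---|---|---|---|
| $1$ | $33.1$ | $3$ | $67^\circ$ | $A_s=3$ |
| $0.9$ | $21.1$ | $3$ | $71^\circ$ | $A_s=A_r<3$ |

Judged by the two linear margins, the second design is the more robust. Yet only the second can be kept in periodic oscillation by a static nonlinearity strictly inside the sector $(0,3)$.

### 3.2 Example-II

For slow filters the loss can be estimated explicitly. We show that
$$\limsup_{\beta\uparrow1,\ \mu\to\infty}\frac{A_s}{A_m}\le\frac3\pi,$$
whereas the ratio equals $1$ at $\beta=1$. In this limit $\omega_p\to\pi/2$ and $A_m/\mu\to\pi/2$.

We use the classical cycle behind the $3/2$ theorem of Myshkis and Yorke [16]. Let $a(t)$ have period $8/3$ and equal $3/2$ on $[0,5/3)$ and $0$ on $[5/3,8/3)$. The equation $y'(t)=-a(t-1)y(t-1)$ has the solution
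$$y(t)=\begin{cases}1,&0\le t\le1,\\ 1-\frac32(t-1),&1\le t\le2,\\ -1+\frac98\big(t-\frac83\big)^2,&2\le t\le\frac83,\end{cases}\qquad y\big(t+\tfrac83\big)=-y(t).$$

Put $w=-\mu ay\mathbf 1_{\{|y|>\sigma\}}$. Its frequencies are $\omega_n=3\pi n/8$ with $n$ odd, and the Fourier coefficients of $w/\mu$ are $O(1/|n|)$. The multiplier $\mu T(j\omega_n)$ is bounded by $|\omega_n|^{-\beta}$ and tends to $e^{-j\omega_n}/(j\omega_n)$. The truncation changes $ay$ by $O(\sigma^2)$ in $L^1$ over a period. Hence $\mathcal Tw$ converges uniformly to a function $y+O(\sigma^2)$.

Take $g=w/\mathcal Tw$ where $w\ne0$, and $g=0$ elsewhere. Then $\mathcal Tw$ solves (2), and eventually $-\mu(\frac32+O(\sigma))\le g\le0$. Theorem 2.4.1 gives $A_s\le1+\mu(\frac32+O(\sigma))$. Letting $\sigma\to0$ proves the claim.

## 4 Discussion and Conclusion

With the first order filter, the designed gain margin excludes periodic oscillations for all static nonlinearities strictly inside its sector. With any filter of order $0<\beta<1$ it does not, and Aizerman's conjecture fails for every such design. The threshold for periodic oscillation is then exactly that of parametric resonance. Knowing that the actuator is time-invariant does not raise this threshold, and it does not lower the worst-case peak of the control signal under load disturbances.

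The results have the following limits.

- The oscillating nonlinearity of Theorem 2.4.1 is only shown to be continuous, and its cycle is not shown to be attracting. The nonlinearities of Theorem 2.7.1 are smooth, but no common slope bound is imposed.
- The proofs use the exact high frequency behaviour of the filter, so they do not cover a fixed rational approximation of it.
- For $\beta<1$ and $\tau>0$, the controller $Q$ of [2] is improper, although the loop (1) is well defined. The same loop arises with a proper controller for a pure delay process, or for a fractional lag of order at most $\beta$.
- Orders $1<\beta<2$ are not treated, and no closed formula for $A_r$ is obtained.
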